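# Tree Search with State Abstractions: Regret Logarithmic in the Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

State abstraction shrinks a search tree by merging histories, and the known bounds on the resulting error grow linearly with the search depth. For a $(p,q)$-consistent abstraction whose weight function has divergence $\delta$, Hostetler, Fern, and Dietterich (2017) bound the simple regret by $2\beta(p+\delta q)$, where $\beta$ is the discounted depth.

This paper shows that the same abstraction, with the same worst-case sample budget up to a constant factor and a lower-order term, suffices for regret $\min\{\beta p,\ O(q\log(2+\beta))\}$ plus sampling error. The planner needs no weight function and is told neither $p$ nor $q$. The logarithmic bound extends to abstractions that merge different action sequences, provided that their layers grow geometrically. For these we prove a matching lower bound. We also show that trajectory sampling algorithms cannot avoid linear growth.

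## 1. Introduction

An online planner chooses an action by exploring the futures of the current state with a simulator. Sparse sampling (Kearns, Mansour, & Ng, 2002) does this at a cost that is independent of the number of states but exponential in the depth $d$. State abstraction lowers the base of the exponential by treating similar outcomes as one.

Hostetler, Fern, and Dietterich (2014, 2017) quantified the price. Suppose that merged histories share an action that loses at most $p$, and that their optimal values differ by at most $q$. Solving the abstract problem then introduces an error of at most $p+\delta q$ per level, where $\delta$ measures the inaccuracy of the weights given to the merged histories. Looking ahead $m$ steps in the ground problem from each abstract state gives a total error of order $dq/m$ (Bertsekas, 2018; Efroni, Ghavamzadeh, & Mannor, 2020). Since lookahead has cost exponential in $m$, polynomial effort per abstract state still leaves a nearly linear bound.

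We obtain a logarithmic bound by dividing the effort unevenly. Almost all nodes of an abstract tree lie near its leaves. A node with $n$ steps remaining can therefore afford a lookahead whose length is a constant fraction of $n$, without changing the order of the total cost. Each lookahead incurs the abstraction error once, and $O(\log d)$ of them span the tree.

Section 2 fixes notation and recalls the linear bound. Section 3 states our results, and Section 4 describes the algorithms. Section 5 discusses related work and Section 6 concludes. The longer proofs are in Appendix A.

## 2. Background

We use the history formulation of Hostetler et al. (2017), with a wider class of abstractions.

### 2.1 History MDPs and Simulators

A *history MDP* of depth $d\ge1$ has a root $s_0$, a set $\mathcal A$ of $A\ge2$ actions, and a finite set $\mathcal H_t$ of reachable state-action histories of each length $t\le d$. We write $\ell(h)$ for the length of $h$. If $\ell(h)<d$, any action $a$ extends $h$ to a successor $h'\sim P(\cdot|h,a)$. Episodes that end early are padded with absorbing states. Rewards satisfy $R(h)\in[0,1]$, and the discount factor is $\gamma\in(0,1]$.

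The optimal values are $V^*=R$ on $\mathcal H_d$ and otherwise

$$Q^*(h,a)=R(h)+\gamma\,\mathbb E[V^*(h')\mid h,a],\qquad V^*(h)=\max_aQ^*(h,a).$$

Let $\beta(n)=\sum_{i=1}^n\gamma^i$ and $\beta=\beta(d)$. Returns lie in $[0,V_{\max}]$, where $V_{\max}=1+\beta$. The *simple regret* of action $a$ is $V^*(s_0)-Q^*(s_0,a)$.

A *strong simulator* draws an independent successor of any history generated so far. Sparse sampling requires one. A *weak simulator*, which suffices for trajectory sampling, can only extend the latest history or restart from $s_0$. Each transition counts as one sample.

### 2.2 State Abstractions

A *layered abstraction* partitions each $\mathcal H_t$ into $K_t$ classes. The planner observes the reward and the class $[h]$ of every history it generates.

**Definition 1** (Hostetler et al., 2014). An abstraction is *$(p,q)$-consistent* if every class $H$ satisfies

$$\min_a\max_{h\in H}\,[V^*(h)-Q^*(h,a)]\le p,\qquad \max_{h\in H}V^*(h)-\min_{h\in H}V^*(h)\le q.$$

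The first condition is omitted at depth $d$.

In a *tree abstraction*, equivalent histories have equivalent prefixes and the same last action. These are the abstractions of Hostetler et al. (2017). A tree abstraction has *branching* $B$ if every class has at most $B$ successor classes under each action. It then satisfies $AK_t\le K_{t+1}\le ABK_t$.

**Definition 2.** A layered abstraction has *size* $K$ and *growth* $g\in[2,A]$ if $K_t\le Kg^{t+1-d}$ for all $t<d$. We write $r=\log A/\log g$.

Every tree abstraction has size $K_{d-1}\le(AB)^{d-1}$ and growth $A$, so that $r=1$.

### 2.3 The Linear Bound

A *weight function* gives each class of a tree abstraction a distribution over its members. Averaging rewards and transitions with these weights defines an abstract MDP, with optimal action values $\mathcal Q^*_\alpha$. The *divergence* $\delta$ is the largest total variation distance between the weights of a class and the conditional distribution obtained by propagating its parent's weights one step.

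For $(p,q)$-consistent tree abstractions, Theorem 1 of Hostetler et al. (2017) states that

$$|Q^*(s_0,a)-\mathcal Q^*_\alpha(\{s_0\},a)|\le\beta(p+\delta q),\tag{1}$$

so greedy action selection has regret at most $2\beta(p+\delta q)$. Their AbstractSS algorithm draws a fixed number of samples, called the *width*, for each abstract state and action. To approach (1) within $\epsilon$ with probability $1-\rho$, their analysis uses a width $C'$ of order $\beta^2V_{\max}^2\epsilon^{-2}\big(d\ln(AC')+\ln(1/\rho)\big)$.

## 3. Regret Bounds for Abstract Tree Search

Throughout, $c$ and the constants in $O(\cdot)$ are universal unless we say otherwise.

### 3.1 A Logarithmic Bound for Tree Abstractions

Our main result replaces the sum in (1) by a minimum, removes $\delta$, and makes the coefficient of $q$ logarithmic.

**Theorem 1.** *Consider a $(p,q)$-consistent tree abstraction with branching $B$, and let $K=K_{d-1}$. For $\epsilon,\rho\in(0,1)$, let*

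$$C=V_{\max}^4\,\epsilon^{-2}\Big(d\ln(AB)+\ln\frac1{\epsilon\rho}\Big).$$

*There is a planner, not depending on $p$ or $q$, that draws*

$$O\big(C\,AK+C^2(AB)^{1+d/2}\big)$$

*samples from a strong simulator and returns estimates $\hat Q$ such that, with probability at least $1-\rho$, every action satisfies*

$$-\epsilon\le Q^*(s_0,a)-\hat Q(a)\le\min\{\beta p,\ c\,q\ln(2+\beta)\}+\epsilon.$$

*Proof.* Appendix A.3. □

**Corollary 1.** *On the same event, an action $\hat a$ maximizing $\hat Q$ has simple regret at most $\min\{\beta p,\ c\,q\ln(2+\beta)\}+2\epsilon$.*

*Proof.* If $a^*$ is optimal, then $Q^*(s_0,\hat a)\ge\hat Q(\hat a)-\epsilon\ge\hat Q(a^*)-\epsilon$. Now apply Theorem 1 to $a^*$. □

When $\beta\ge1$ and $B\le C'$, we have $C=O(C')$. The term $C\,AK$ is then within a constant factor of what AbstractSS may spend on its last level alone. The second term is of lower order than the worst-case budget $C\,A(AB)^{d-1}$ unless $C$ is exponentially large in $d$.

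Apart from sampling error, the new bound is never worse than (1). For $\gamma=1$ and $p=q$, it reduces the regret bound from order $dq$ to order $q\log d$, even if (1) is granted exact weights.

### 3.2 Abstractions That Merge Action Sequences

Practical algorithms often merge nodes reached by different actions, so that the search graph is no longer a tree. Hostetler et al. (2017, Section 7) point out that (1) does not cover this case. The logarithmic bound requires only geometric growth.

**Theorem 2.** *Consider an $(\infty,q)$-consistent layered abstraction of size $K$ and growth $g$. Let $\lambda\in(0,1]$, $\rho\in(0,1)$ and $S=V_{\max}^2\lambda^{-2}\ln(AK/\rho)$. Without knowing $q$, a planner with a strong simulator can estimate all the values $Q^*(s_0,a)$, with probability at least $1-\rho$,*

*(a) to within $c\,r(q+\lambda)\ln\big(r(2+\beta)\big)$, using $O(AKS)$ samples;*

*(b) to within $c\,r(q+\lambda)\ln(1+d/\sigma)$, using $O(g^\sigma AKS)$ samples, whenever $c\,r\ln(2d)\le\sigma\le d$.*

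*Proof.* Appendix A.2. □

Take $\sigma=\eta d$ in part (b), with $\eta\in(0,1]$ fixed and $d$ large. An arbitrarily small increase in the exponent of the budget then makes the error independent of the depth.

### 3.3 Lower Bounds

The logarithm in Theorem 2 is necessary, and so is the factor $r$.

**Theorem 3.** *Let $g,r\ge2$ and $\sigma\ge0$ be integers, and let $A=g^r$, $\gamma=1$ and $q\in(0,1]$. For every planner that draws at most $g^{d+\sigma}$ samples from a strong simulator, there is a deterministic problem with a $(0,q)$-consistent layered abstraction, with $K_t=g^t$, on which the simple regret is at least*

$$q\Big\lfloor\frac r2\log_2\Big(1+\frac d{\sigma+r+2}\Big)\Big\rfloor$$

*with probability at least $1/4$.*

*Proof.* Appendix A.4. □

Fix $g$ and $q$, and set $\lambda=q$ and $\rho=1/8$ in Theorem 2. For $2\le r\le\sqrt d$ and large $d$, part (a) uses at most $g^{d+2\sqrt d}$ samples on abstractions with $K_t=g^t$. The best possible regret at this budget is therefore $\Theta(rq\log d)$. Likewise, part (b) shows that the best regret at budget $g^{d+\sigma}$ is $\Theta(rq\log(d/\sigma))$, for $\sigma$ between a sufficiently large multiple of $r\log d$ and $d/3$.

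Theorem 1 concerns a new planner. The next result shows that trajectory sampling could not have been used instead.

**Proposition 4.** *Let $p\in(0,1]$ and $N\in\mathbb N$. For every planner that draws at most $N$ samples from a weak simulator, there is a problem with a $(p,0)$-consistent tree abstraction and $A=B=2$ on which the simple regret is $(\beta-\gamma)p/2$ with probability at least $1/3$. There is also such a problem on which $\mathcal Q^*_\alpha$ has error $(\beta-\gamma)p/2$ although $\delta=0$.*

*Proof.* Appendix A.5. □

On these problems Corollary 1 gives regret at most $2\epsilon$.

## 4. Tree Search with Tapered Lookahead

The planner keeps a table with one value per class. We first describe lookahead against a fixed table, then how the table is built, and finally how to obtain the minimum in Theorem 1.

### 4.1 Lookahead from a Fixed Table

Let $w$ map histories to $[0,V_{\max}]$, and let $\tau\le d$ be a *frontier* depth. The *lookahead values* are $W=w$ on $\mathcal H_\tau$ and, at smaller depths,

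$$W(h,a)=R(h)+\gamma\,\mathbb E[W(h')\mid h,a],\qquad W(h)=\max_aW(h,a).$$

They are nondecreasing in $w$. Backward induction also gives

$$|W(h,a)-Q^*(h,a)|\le\gamma^{\tau-\ell(h)}\max_{\mathcal H_\tau}|w-V^*|.\tag{2}$$

We estimate them with the multilevel recursion of Beck, Jentzen, Kleinberg, and Kruse (2023), started from $w$. The recursion then only has to correct the residual $W-w$.

**Lemma 5.** *Let $m\ge1$ and $\ell(h)<\tau\le\ell(h)+m$. Suppose that $|W-w|\le\Delta$ at all depths in $(\ell(h),\tau]$. For $\lambda\in(0,1]$ and $\rho'\in(0,1)$, let $S'=V_{\max}^2\lambda^{-2}\ln(A/\rho')$. There is a procedure* Lookahead$(h,\tau,m)$ *whose output satisfies, with probability at least $1-\rho'$,*

$$\max_a|\hat W(a)-W(h,a)|\le\begin{cases}\lambda&\text{if }m=1,\\ 2^{1-m}(\Delta+\lambda)&\text{if }m\ge2.\end{cases}$$

*It draws $O(AS')$ samples if $m=1$ and $O(A^{36m}S')$ samples otherwise. It does not use $\Delta$, and it reads $w$ only at sampled proper descendants of $h$ of depth at most $\tau$.*

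*Proof.* Appendix A.1. □

### 4.2 Building the Table

Fix $\sigma\in[0,d]$, and let $\kappa=80r$ and $m_0=\lceil\log_2(10d^2)\rceil$. A history with $n\ge1$ steps remaining is assigned the lookahead length

$$m(n)=\begin{cases}\lfloor(n+\sigma)/\kappa\rfloor&\text{if this is at least }m_0,\\ 1&\text{otherwise.}\end{cases}$$

Note that $m(n)\le d$. The table starts empty, and a class is evaluated at the first member whose value is needed. At depth $d$ we always read $w=R$.

**Algorithm 1** Tapered lookahead

```
procedure Search(h, τ, m)
    loop
        Run Lookahead(h, τ, m) with fresh samples,
            reading w(h') from the entry of [h']
        if the run needs a missing entry [h'] then
            Discard the run and call Fill(h')
        else return its output

procedure Fill(h)
    m ← m(d − ℓ(h))
    Ŵ ← Search(h, min{ℓ(h) + m, d}, m)
    Store max_a Ŵ(a), clipped to [0, Vmax], as the entry of [h]
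    return Ŵ
```

We call each run of Lookahead an *attempt*. The $j$th attempt overall uses $\rho'=\rho/(8j^2)$. Nested calls to Fill are strictly deeper, so each class is filled at most once and the procedures terminate.

Let $L(n)=0$ for $n\le0$ and $L(n)=1+L(n-m(n))$ otherwise. This counts the lookaheads needed to reach the leaves. Put

$$\bar L=\max_{n\le d}L(n)\le d,\qquad u=q+\lambda,\qquad e(h)=2uL(d-\ell(h)).$$

A table is *accurate* if every entry is within $e(h)$ of $V^*(h)$ for all members $h$ of its class. For the analysis, we *complete* a table by setting $w(h)=\max\{0,V^*(h)-e(h)\}$ wherever an entry is missing. The completion of an accurate table satisfies $|w-V^*|\le e$, and it can only increase when an accurate entry is added.

We would like every finished attempt to satisfy

$$\max_a|\hat W(a)-W(h,a)|\le u/m,\tag{3}$$

where $W$ is computed from the current completed table. Define the *corrected execution* by replacing any output that violates (3) with $W(h,\cdot)$.

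**Lemma 6.** *Consider any adaptive sequence of calls to* Fill *on unfilled classes and to* Search *with $m=1$ or $m_0\le m\le d$. In the corrected execution the table is always accurate. With probability at least $1-\rho/4$ no correction occurs, so that the corrected and actual executions coincide.*

*Proof.* Suppose that the table is accurate when Fill$(h)$ finishes its search, and let $n=d-\ell(h)$. By (2) and (3), the new entry is within $u+2uL(n-m(n))$ of $V^*(h)$. Passing to another member of $[h]$ adds at most $q\le u$. The total is at most $2uL(n)$, so accuracy is preserved.

Now condition on everything before attempt $j$. The completed table is then a fixed function, and by (2) it satisfies Lemma 5 with $\Delta=4ud$. The error bound of that lemma is $\lambda\le u$ if $m=1$. If $m_0\le m\le d$, it is at most $2^{1-m_0}\cdot5ud\le u/d\le u/m$.

An attempt that finishes has read no missing entry. It therefore agrees with a run on the completed table that uses the same randomness. Hence the probability that attempt $j$ finishes and violates (3) is at most $\rho/(8j^2)$. These probabilities sum to less than $\rho/4$. □

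The planner of Theorem 2 returns Fill$(s_0)$.

### 4.3 Combining Two Estimates

To obtain Theorem 1 without knowing $p$ or $q$, we compute two estimates that exceed $Q^*$ by at most $\epsilon$ and take the larger.

The first is an average of simulated returns. Take $g=A$ and $\sigma=0$, and let

$$b=m(d),\qquad\tau(t)=\min\{d,\ b(\lfloor t/b\rfloor+1)\}.$$

An *episode* for action $a$ starts with $h_0=s_0$ and $a_0=a$. For $1\le t<d$, it chooses an action $a_t$ that maximizes the output of Search$(h_t,\tau(t),b)$. Each $h_{t+1}$ is a fresh sample from $P(\cdot|h_t,a_t)$. All episodes share one table. Let $\bar G(a)$ be the mean discounted return of $N=\lceil2V_{\max}^2\epsilon^{-2}\ln(8A/\rho)\rceil$ episodes.

The second estimate comes from AbstractSS. A node $H$ of that algorithm is a multiset of equivalent histories, with mean reward $\bar R(H)$. For each action it draws $C_0$ successors, each from a uniformly chosen member of $H$, and groups them by class into children $H'$. It sets $\hat{\mathcal V}=\bar R$ at depth $d$, and otherwise

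$$\hat{\mathcal Q}(H,a)=\bar R(H)+\gamma\sum_{H'}\frac{|H'|}{C_0}\hat{\mathcal V}(H'),\qquad\hat{\mathcal V}(H)=\max_a\hat{\mathcal Q}(H,a).$$

We need a routine variant of the analysis of Hostetler et al. (2017), in which concentration is applied directly to $V^*$.

**Lemma 7.** *Let $C_0=\lceil\beta^2V_{\max}^2\ln(16(AB)^d/\rho)/(2\epsilon^2)\rceil$. Under the hypotheses of Theorem 1, with probability at least $1-\rho/4$, every action satisfies*

$$-\epsilon\le Q^*(s_0,a)-\hat{\mathcal Q}(\{s_0\},a)\le\beta p+\epsilon.$$

*Proof.* Let $\bar V(H)$ and $\bar Q(H,a)$ be the means of $V^*$ and $Q^*(\cdot,a)$ over $H$, and let $\xi=\epsilon/\beta$. Given $H$, the sum $\sum_{H'}|H'|\bar V(H')/C_0$ is the mean of $V^*$ over $C_0$ independent successors. At most $2AK\le2(AB)^d$ pairs $(H,a)$ are expanded. By Hoeffding's inequality, with probability at least $1-\rho/4$ they all satisfy

$$\Big|\bar Q(H,a)-\bar R(H)-\gamma\sum_{H'}\frac{|H'|}{C_0}\bar V(H')\Big|\le\gamma\xi.$$

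Suppose that $\bar V-\hat{\mathcal V}\in[-\beta(n)\xi,\ p+\beta(n)(p+\xi)]$ at nodes with $n$ steps remaining, as holds for $n=0$. Since $\beta(n+1)=\gamma(1+\beta(n))$, their parents satisfy

$$\bar Q-\hat{\mathcal Q}\in[-\beta(n+1)\xi,\ \beta(n+1)(p+\xi)].$$

Consistency gives $0\le\bar V(H)-\max_a\bar Q(H,a)\le p$, which restores the hypothesis for $n+1$. The last display at the root is the claim. □

The planner of Theorem 1 returns $\hat Q(a)=\max\{\bar G(a),\ \hat{\mathcal Q}(\{s_0\},a)\}$.

## 5. Related Work

The closest result is the bound (1) of Hostetler et al. (2014, 2017). For discounted MDPs, Tsitsiklis and Van Roy (1996) showed that aggregating states with similar optimal values gives value error at most $q/(1-\gamma)$. Li and Bertsekas (2025) extended this to soft and feature-based aggregation. Thus it was known that $p$ can be removed by maximizing over actions at ground states, with an error that remains linear in the horizon. Jiang, Singh, and Lewis (2014) bound the loss in merged search graphs under conditions on rewards and transitions.

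That lookahead dilutes abstraction error is known from multistep aggregation (Bertsekas, 2018) and from Efroni et al. (2020), both of which use a fixed lookahead length. Our episodes follow Efroni et al. in planning to the end of the current block against a table that changes monotonically. Rosenberg, Hallak, Mannor, Chechik, and Dalal (2023) vary the lookahead across states in order to accelerate policy iteration.

Multilevel Monte Carlo is due to Heinrich (2001) and Giles (2008), and Beck et al. (2023) applied it to Bellman equations. The preprint *The Cost of Solving a Discounted Bellman Equation at One State* (2026) combines multilevel lookahead with tables stored between blocks of steps, and proves an error estimate of the same form as our Lemma 5. We regard that lemma as an adaptation of these works. Estimating only the residual of an approximate value function is also standard (Sidford, Wang, Wu, & Ye, 2018).

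Restarting at an unfamiliar state, and analyzing the restarts through an idealized run, are techniques of Yin, Hao, Abbasi-Yadkori, Lazić, and Szepesvári (2022). The proof of Theorem 3 chains together hidden-path instances like those of Kearns et al. (2002).

Our contributions are the logarithmic bounds, obtained by matching the lookahead length to the growth of the abstraction, and the lower bound that shows this trade-off to be tight.

## 6. Summary and Future Work

Abstraction error need not accumulate linearly with the depth. At essentially the cost of abstract sparse sampling, the regret bound $2\beta(p+\delta q)$ can be replaced by $\min\{\beta p,\ O(q\log(2+\beta))\}$. For geometrically growing layered abstractions the logarithm is optimal.

Three limitations remain. The term in $p$ is still linear, so the improvement in rate requires $q$ to be small compared with $\beta p/\log(2+\beta)$, or $\delta q$ to dominate (1). Theorem 3 merges action sequences, and we do not claim that either term of Theorem 1 is optimal for tree abstractions. Finally, our constants are large, so the gain is asymptotic. Whether tapered lookahead helps at practical depths is a question for experiments.

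## Appendix A. Proofs

We use the inequality of Hoeffding (1963) in its martingale form. The average of $N$ adapted variables in $[0,V]$ exceeds the average of their conditional means by at least $x$ with probability at most $\exp(-2Nx^2/V^2)$. The same bound holds for the other tail.

### A.1 Proof of Lemma 5

If $m=1$, average $R(h)+\gamma w(h')$ over $\lceil V_{\max}^2\ln(2A/\rho')/(2\lambda^2)\rceil$ successors for each action, and apply Hoeffding's inequality.

For $m\ge2$, let $D=38A$ and $M=\lceil64^mAV_{\max}^2/(4\lambda^2)\rceil$. For a history $x$, set $X_j(x)=w(x)$ if $j=0$ or $\ell(x)=\tau$. Otherwise set $X_j(x)=\max_aY_j(x,a)$, where

$$Y_j(x,a)=R(x)+\frac\gamma M\sum_{l=1}^Mw(x_{0,l})+\gamma\sum_{i=1}^{j-1}\frac1{D^{j-i}}\sum_{l=1}^{D^{j-i}}\big[X_i(x_{i,l})-X_{i-1}(x_{i,l})\big].$$

The $x_{i,l}$ are independent draws from $P(\cdot|x,a)$, and every recursive call uses fresh randomness.

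**Error.** Let $\nu=V_{\max}\sqrt{A/(4M)}\le8^{-m}\lambda$ and $\eta_j=2^{-j}\Delta+\nu$. Note that $\eta_i\le2^{j-i}\eta_j$ for $i\le j$. Write $\|\cdot\|$ for the root mean square. We show by induction on $k=\tau-\ell(x)$ that every proper descendant $x$ of $h$ satisfies

$$\|X_j(x)-W(x)\|\le4^k\eta_j\quad\text{for all }j\ge0.$$

This is immediate if $k=0$ or $j=0$. Let $k,j\ge1$, and write $z=4^{k-1}\eta_j$. The sum defining $Y_j$ telescopes in expectation, giving $\mathbb EY_j(x,a)=R(x)+\gamma\,\mathbb EX_{j-1}(x')$ for a random successor $x'$. The bias of $Y_j(x,a)$ is therefore at most $2z$.

Each difference $X_i-X_{i-1}$ has root mean square at most $3\cdot2^{j-i}z$. By independence,

$$\sum_a\operatorname{Var}Y_j(x,a)\le\nu^2+9Az^2\sum_{i\ge1}(4/D)^i=\nu^2+\frac{36A}{D-4}z^2\le\nu^2+z^2.$$

Consequently,

$$\big\|\max_a|Y_j(x,a)-W(x,a)|\big\|\le2z+\nu+z\le4^k\eta_j.\tag{4}$$

This completes the induction. The derivation of (4) uses the hypothesis only at successors, so (4) also holds at $x=h$.

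For $j=3m$ and $k\le m$, the right side of (4) is at most $2^{-m}(\Delta+\lambda)$. By Markov's inequality, the maximum error exceeds twice this amount with probability at most $1/4$. Lookahead returns the coordinatewise median of $\lceil8\ln(1/\rho')\rceil$ independent copies of $Y_{3m}(h,\cdot)$. With probability at least $1-\rho'$, more than half of the copies meet the stated bound, and then so does the median.

**Cost.** Let $T_j$ be the largest number of samples needed to compute $Y_j(x,\cdot)$, with $T_0=0$. Then

$$T_j\le AM+A\sum_{i=1}^{j-1}D^{j-i}(1+T_i+T_{i-1}).$$

We claim that $T_j\le AM(4AD)^{j-1}$, which holds for $j=1$. For $j\ge2$, the inductive hypothesis gives $1+T_i+T_{i-1}\le2AM(4AD)^{i-1}$. Hence

$$T_j\le AM+\frac{2A}{4A-1}AM(4AD)^{j-1}\le AM(4AD)^{j-1}.$$

Since $4AD\le A^{10}$ and $M\le A^{6m+1}V_{\max}^2/\lambda^2$, we obtain $T_{3m}\le A^{36m}V_{\max}^2/\lambda^2$. □

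### A.2 Proof of Theorem 2

Run Fill$(s_0)$, with $\sigma=0$ for part (a).

**Cost.** Fix a depth $t<d$, and put $n=d-t$ and $m=m(n)$. Consider the attempts made on behalf of calls to Fill at depth $t$. Charge a finished attempt to the class being filled, and a discarded attempt to the missing class that stopped it.

These classes are distinct and have depth at most $\min\{t+m,d-1\}$. By Definition 2, there are at most $2Kg^{\min\{m+1-n,\,0\}}$ of them.

Summing over the depths with $m=1$ gives at most $6K$ attempts, each of cost $O(AS')$. At the other depths, $g^mA^{36m}\le g^{37rm}\le g^{(n+\sigma)/2}$. Their total cost is

$$O\Big(KS'\sum_{n\ge1}g^{1-n+(n+\sigma)/2}\Big)=O\big(g^{\sigma/2}AKS'\big).\tag{5}$$

Over all depths, each class is charged for at most one finished attempt and one discarded attempt. There are thus at most $4K$ attempts, so $S'=O(S)$ for each of them. This proves both sample bounds.

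**Error.** Let $b=m(d)$ and $\Lambda=1+\gamma^b\bar L$. By Lemma 6, (2) and (3), with probability at least $1-\rho$ every root estimate has error at most $u+2u\gamma^b\bar L\le2u\Lambda$.

Consider the steps $n\mapsto n-m(n)$ counted by $L$. A step with $m(n)>1$ multiplies $n+\sigma$ by at most $1-1/(2\kappa)$. A step with $m(n)=1$ requires $n+\sigma<\kappa m_0$. Therefore

$$\bar L\le1+2\kappa\ln\frac{d+\sigma}{1+\sigma}+\max\{0,\kappa m_0-\sigma\}.$$

In part (b), a large enough $c$ ensures $\sigma\ge\kappa m_0$. Then $\Lambda=O(r\ln(1+d/\sigma))$, as required.

In part (a), we have $\bar L=O(r\ln(2d))$, and it remains to account for discounting. If $b>1$, then $d\le2\kappa b$. If $b=1$, then $d<\kappa m_0\le9\kappa\sqrt d$. In either case,

$$d/b\le81\kappa^2.\tag{6}$$

Let $x=\gamma^b$. Since $\beta\ge bx$, we have $d\le81\kappa^2\beta/x$. Using $x\le1$ and $x\ln(1/x)\le1$, we get $x\ln(2d)\le\ln(162\kappa^2(1+\beta))+1$. Thus

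$$\Lambda=O\big(r\ln(r(2+\beta))\big).\tag{7}$$

This proves part (a). □

### A.3 Proof of Theorem 1

Here $r=1$, $\kappa=80$ and $\sigma=0$.

**One episode.** Work in the corrected execution, and condition on everything before an episode for action $a$. Let $G=\sum_{t=0}^d\gamma^tR(h_t)$. Each action is chosen before its transition is drawn, so $\mathbb EG\le Q^*(s_0,a)$.

For the lower bound, let $\mathcal F_t$ contain everything up to the choice of $a_t$. Let $W_t$ be the lookahead values with frontier $\tau(t)$ for the completed table at that moment. Put $\Psi_t=W_t(h_t,a_t)$ for $t<d$, and $\Psi_d=R(h_d)$. For $1\le t\le d$, the definition of $W_{t-1}$ gives

$$\Psi_{t-1}=R(h_{t-1})+\gamma\,\mathbb E[W_{t-1}(h_t)\mid\mathcal F_{t-1}].\tag{8}$$

We claim that

$$\Psi_t\ge W_{t-1}(h_t)-2u/b-4u\bar L\cdot\mathbb 1[b\text{ divides }t].\tag{9}$$

For $t=d$, both $\Psi_d$ and $W_{d-1}(h_d)$ equal $R(h_d)$. For $t<d$, (3) gives $\Psi_t\ge W_t(h_t)-2u/b$, and there are two cases.

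- If $b$ does not divide $t$, the frontier is unchanged and the completed table has not decreased. Hence $W_t(h_t)\ge W_{t-1}(h_t)$.
- If $b$ divides $t$, both $W_t(h_t)$ and $W_{t-1}(h_t)$ are within $2u\bar L$ of $V^*(h_t)$, by accuracy and (2).

This proves (9). Substitute (9) into (8), multiply by $\gamma^{t-1}$, take expectations and sum over $t$. The result is

$$\mathbb EG\ge\Psi_0-(d/b)\big(2u+4u\gamma^b\bar L\big).$$

By (2), $\Psi_0\ge Q^*(s_0,a)-2u\gamma^b\bar L$. With (6) and (7), this gives

$$0\le Q^*(s_0,a)-\mathbb EG\le6(d/b)u\Lambda\le c\,(q+\lambda)\ln(2+\beta)$$

for a universal $c\ge1$.

**Combining the estimates.** Set $\lambda=\epsilon/(2c\ln(2+\beta))$. By Hoeffding's inequality and the choice of $N$, with probability at least $1-\rho/4$ every $\bar G(a)$ is within $\epsilon/2$ of the average of its conditional means. On this event,

$$-\epsilon\le Q^*(s_0,a)-\bar G(a)\le c\,q\ln(2+\beta)+\epsilon.$$

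By Lemma 6, the same holds in the actual execution with probability at least $1-\rho/2$. Intersecting with the event of Lemma 7 and taking the larger estimate proves the error bound.

**Cost.** We have $C_0=O(C)$ and $N=O(C)$, and AbstractSS draws at most $2AKC_0$ samples.

Each attempt discarded by a Search within an episode fills a new class at most $b$ levels below $[h_t]$. Such a Search therefore makes at most $\sum_{i=0}^b(AB)^i\le2(AB)^b$ attempts of its own. There are at most $4K+2ANd(AB)^b$ attempts overall, so $S'=O(C)$ for each of them.

The charging argument of Appendix A.2 does not depend on which procedure first calls Fill. All attempts made on behalf of Fill thus cost $O(C\,AK)$. It remains to count the episodes' own attempts.

- If $b>1$, then $b\ge m_0$, so $d\le A^b$. Also $b\le d/80$. The cost is $O\big(ANd(AB)^bA^{36b}C\big)=O\big(C^2(AB)^{1+d/2}\big)$.
- If $b=1$, then $d=O(1)$ by (6). At most $2K$ attempts are discarded and $AN(d-1)$ finish, each at cost $O(AC)$. The total is $O\big(C\,AK+C^2A^2(d-1)\big)$, which is within the stated bound.

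The $ANd$ transitions of the episodes themselves are also within the bound. □

### A.4 Proof of Theorem 3

**Construction.** Identify actions with strings in $\{1,\dots,g\}^r$, and call the first letter of an action its *color*. Histories are action sequences, and two are equivalent if their color sequences agree. Thus $K_t=g^t$.

Set $t_0=0$ and, as long as $t_{i-1}\le d$,

$$t_i=t_{i-1}+\big\lceil(d-t_{i-1}+\sigma+2)/r\big\rceil.$$

Let $k$ be the last index with $t_k\le d$. Put $\theta=\sigma+r+2$ and $x_i=d-t_i+\theta$. Then $x_i\ge(1-1/r)x_{i-1}\ge4^{-1/r}x_{i-1}$ for $1\le i\le k+1$. Since $x_0=d+\theta$ and $x_{k+1}<\theta$, it follows that

$$k\ge\big\lfloor(r/2)\log_2(1+d/\theta)\big\rfloor.$$

Draw $z\in\mathcal A^d$ uniformly. For $1\le i\le k$, a history of length $t_i$ receives reward $q$ if it agrees with $z$ in color through position $t_{i-1}$ and agrees with $z$ exactly in positions $t_{i-1}+1,\dots,t_i$. All other rewards are zero.

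**Consistency.** A class has value zero if its colors disagree with $z$ or its depth exceeds $t_k$. In the matching class at depth $t\in(t_{i-1},t_i]$, continuing along $z$ collects every reward that is still attainable. The values in this class are therefore $(k-i)q$ or $(k-i+1)q$, and $z_{t+1}$ is optimal for all members when $t<d$. The abstraction is thus $(0,q)$-consistent. The root has value $kq$, while a first action of the wrong color has value zero.

**Regret.** A fixed history of length $t_i$ is rewarded with probability

$$g^{-t_{i-1}-r(t_i-t_{i-1})}\le g^{-d-\sigma-2}.$$

Fix the planner's random seed and run it with all rewards set to zero. Its queries and output are then independent of $z$. With probability at least $1-g^{-2}\ge3/4$, none of the generated histories is rewarded under $z$, so the true run is identical. The output of the zero-reward run has the color of $z_1$ with probability $1/g\le1/2$.

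The regret is therefore $kq$ with probability at least $1/4$ over $z$ and the seed. Some fixed $z$ attains this probability. □

### A.5 Proof of Proposition 4

The actions are $0$ and $1$, and the first action selects one of two branches. Every later state carries a fresh uniform label $y\in\{1,\dots,6N^2\}$ and a flag $f\in\{0,1\}$, and has reward $pf$. The root reward and the first flag are zero.

A problem is specified by a branch $i^*$ and a map $\phi$ from labels to actions. In branch $i^*$, the next flag is $1$ exactly when the action equals $\phi(y)$. In the other branch, the next flag is a fair coin.

Erasing the labels gives a tree abstraction with $B=2$. Optimal values do not depend on labels, and after the first step every action loses at most $\gamma p$. The abstraction is therefore $(p,0)$-consistent. The two root actions have values $(\beta-\gamma)p$ and $(\beta-\gamma)p/2$.

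Draw $i^*$ and $\phi$ uniformly. With a weak simulator, the planner acts at most once on each generated non-root state. Until a label repeats, every flag after the first is thus an independent fair coin in both branches. A repetition has probability at most $1/6$. The planner's output can therefore be coupled, except with probability $1/6$, to an output that is independent of $i^*$. It misses $i^*$ with probability at least $1/3$, and some fixed problem attains this probability.

For the second statement, let $\phi$ take each value on half of the labels, and use the exact conditional weights, for which $\delta=0$. The current label is uniform given the abstract history. In the abstract MDP, every flag after the first is then a fair coin in both branches. Hence $\mathcal Q^*_\alpha(\{s_0\},i^*)=(\beta-\gamma)p/2$, whereas $Q^*(s_0,i^*)=(\beta-\gamma)p$. □

## References

Beck, C., Jentzen, A., Kleinberg, K., & Kruse, T. (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.

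Bertsekas, D. P. (2018). Feature-based aggregation and deep reinforcement learning: A survey and some new implementations. arXiv:1804.04577.

*The Cost of Solving a Discounted Bellman Equation at One State* (2026). arXiv:2612.24076.

Efroni, Y., Ghavamzadeh, M., & Mannor, S. (2020). Online planning with lookahead policies. In *Advances in Neural Information Processing Systems*.

Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Operations Research*, *56*(3), 607–617.

Heinrich, S. (2001). Multilevel Monte Carlo methods. In *Large-Scale Scientific Computing*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*(301), 13–30.

Hostetler, J., Fern, A., & Dietterich, T. (2014). State aggregation in Monte Carlo tree search. In *AAAI Conference on Artificial Intelligence*.

Hostetler, J., Fern, A., & Dietterich, T. (2017). Sample-based tree search with fixed and adaptive state abstractions. *Journal of Artificial Intelligence Research*, *60*, 717–777.

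Jiang, N., Singh, S., & Lewis, R. (2014). Improving UCT planning via approximate homomorphisms. In *International Conference on Autonomous Agents and Multiagent Systems*.

Kearns, M., Mansour, Y., & Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, *49*(2–3), 193–208.

Li, Y., & Bertsekas, D. (2025). An error bound for aggregation in approximate dynamic programming. arXiv:2507.01324.

Rosenberg, A., Hallak, A., Mannor, S., Chechik, G., & Dalal, G. (2023). Planning and learning with adaptive lookahead. In *AAAI Conference on Artificial Intelligence*.

Sidford, A., Wang, M., Wu, X., & Ye, Y. (2018). Variance reduced value iteration and faster algorithms for solving Markov decision processes. In *ACM-SIAM Symposium on Discrete Algorithms*.

Tsitsiklis, J. N., & Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning*, *22*, 59–94.

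Yin, D., Hao, B., Abbasi-Yadkori, Y., Lazić, N., & Szepesvári, C. (2022). Efficient local planning with linear function approximation. In *International Conference on Algorithmic Learning Theory*.
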